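# A Counting Proof of Convergence for Debiased DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased Direct Preference Optimization (DeDPO) trains on synthetic preference labels and corrects them with a small set of human labels. Pham et al. [1] proved that the squared error of the learned logit is at most a term of order $(d\log n)/n$ plus a product of two nuisance errors. Their proof relies on a localized concentration theorem and an entropy calculation. We prove the same theorem, under the same assumptions, by counting. The fitted model is used to guess which $n$ of $2n$ observations it was trained on. A large estimation error would make this guess succeed far more often than chance, which Sauer's lemma forbids. The proof needs no covering numbers, Rademacher averages, or concentration inequality other than Markov's. It also gives the explicit value $128\Gamma^2/\lambda^2$ for the statistical constant.

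## 1 Introduction

Direct Preference Optimization [2] and its extension to diffusion models [3] can be viewed as logistic regression on pairwise comparisons. When most comparisons lack a human label, DeDPO [1] replaces the label by a doubly robust target, built from a synthetic labeler and an inverse labeling probability. The main theorem of [1] (Theorem 1 there, stated formally as Theorem 2) shows that the resulting estimator converges at a fast rate over any bounded VC-subgraph class satisfying a first-order optimality condition. The two nuisance errors enter only through their product.

The product term comes from a short calculation. **The hard part of the theorem is the fast statistical rate.** To obtain it, Pham et al. bound the covering numbers of the class, pass to a star hull, evaluate an entropy integral, and apply a localized concentration lemma of Foster and Syrgkanis [4].

This note replaces all of those steps with one computation. **First**, we turn each logit function into a random subset of a double sample and observe that only polynomially many subsets can arise. **Second**, we compute exactly the probability that the subset attached to the empirical minimizer is its own training set. Comparing the two facts gives the fast rate. **Third**, we read off the constants. When labels are observed with a known probability $p$, the bound scales with $1/(pn)$, where the original proof gives $1/(p^2n)$. The treatment of the nuisance term is that of [1, 4], in shortened form.

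## 2 Related Work

**Localization.** The standard route to fast rates uses local Rademacher complexities and Talagrand's inequality [5]. It underlies [1, 4], and van der Laan [6] gives a recent account that includes nuisance estimation. Offset Rademacher complexities [7, 8, 9] offer a shorter route. For example, Vijaykumar [8] obtains high-probability bounds for convex classes and star estimators from symmetrization, contraction, a cover, and Hoeffding's lemma. For a VC-subgraph class this route still needs a bound on covering numbers.

**Exponential moments of the excess loss.** Mehta and Williamson [10] and van Erven et al. [11] derive fast rates from bounds on $\mathbb E e^{-\eta U}$, where $U$ is the excess loss. They treat infinite classes through metric entropy. Our inequality (8) is the standard passage from a Bernstein condition to such a bound.

**Double samples and random thresholds.** Counting the splits of a double sample is due to Vapnik and Chervonenkis [12]. Steinke and Zakynthinou [13] measure generalization by how much a learner reveals about which half was used for training, and Grünwald et al. [14] develop fast rates in that framework. Attaching uniform heights to sample points is a familiar way to exploit subgraphs [15]. The closest recent work is by Portier [16], who proves relative deviation bounds directly from the shatter coefficient of the subgraphs. Those bounds concern nonnegative functions, and shifting a signed excess loss to make it nonnegative loses the small variance scale. **What we add is the choice of $\frac12e^{-\eta U}$ as a selection probability**, which makes the split count directly applicable to an empirical minimizer. We have not seen this argument elsewhere.

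## 3 Preliminaries

**The DeDPO loss.** An observation is $o=(y,z,r)$. The input $y$ comprises a prompt, an image pair, and the diffusion time and noise. The human preference is $z\in\{0,1\}$, and $r\in\{0,1\}$ records whether it was observed. Set

$$g^*(y)=\mathbb E[z\mid y],\qquad \gamma^*(y)=1/\Pr(r=1\mid y).$$

Given estimates $\hat g$ and $\hat\gamma$ of these functions, the augmented target and the logistic loss are

$$\hat w=\hat g(y)+r\hat\gamma(y)\bigl(z-\hat g(y)\bigr),\qquad \ell(a,b)=\log(1+e^a)-ba .$$

With $\sigma(a)=1/(1+e^{-a})$, we have $\partial_a\ell=\sigma(a)-b$ and $\partial_a^2\ell=\sigma(a)(1-\sigma(a))$. In particular, $\ell(\cdot,b)$ is convex for every real $b$.

We write $P$ for expectation over a fresh observation, with any fitted function held fixed. Norms are taken with respect to the law of $y$.

**VC-subgraph classes.** A family of sets *shatters* a finite set $T$ if every subset of $T$ is the intersection of $T$ with a member of the family. A class $\mathcal F$ has VC-subgraph dimension at most $d$ if its subgraphs $\{(y,t):t<f(y)\}$ shatter no set of $d+1$ points. We use one classical fact, whose short proof is recalled in the appendix.

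**Lemma 1 (Sauer's lemma [12, 17]).** *A family of subsets of an $m$-point set that shatters no set of $d+1$ points has at most $(m+1)^d$ members.*

## 4 Method

### 4.1 Problem setting

Fix $\hat g$ and $\hat\gamma$. Let $o_1,\dots,o_n$ be i.i.d., and let $\mathcal F$ be a bounded class of logit functions with VC-subgraph dimension at most $d$. Three minimizers over $\mathcal F$ appear:

$$f^*\in\arg\min P\,\ell(f(y),z),\qquad \bar f\in\arg\min P\,\ell(f(y),\hat w),\qquad \hat f\in\arg\min\sum_{i=1}^n\ell(f(y_i),\hat w_i).$$

As in [1], they are assumed to exist and be measurable. For $\hat f$, this means that $\hat f(y)$ is a measurable function of the sample and $y$. Define the excess loss

$$U_f(o)=\ell(f(y),\hat w)-\ell(\bar f(y),\hat w).$$

We use empirical optimality only through the inequality

$$\sum_{i=1}^nU_{\hat f}(o_i)\le0. \tag{1}$$

### 4.2 Guessing the training set

Choose $\eta>0$ such that $|\eta U_f|\le\frac12$ for all $f\in\mathcal F$. Then $\frac12e^{-\eta U_f}$ takes values in $(0,1)$. Extend the sample to $2n$ i.i.d. observations, and independently draw i.i.d. thresholds $t_1,\dots,t_{2n}$ uniformly from $(0,1)$. The *guess* of $f$ is

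$$A(f)=\Bigl\{j\in\{1,\dots,2n\}:\ t_j\le\tfrac12e^{-\eta U_f(o_j)}\Bigr\}. \tag{2}$$

Thus $f$ tosses a coin for each observation and tends to select those on which its loss is smaller than that of $\bar f$.

### 4.3 Properties of the guess

#### 4.3.1 Few guesses are possible

**Proposition 1.** *For any fixed observations and thresholds, there are at most $(4n+1)^d$ distinct sets $A(f)$ with $f\in\mathcal F$.*

There are $\binom{2n}{n}$ possible training sets, so $\hat f$ guesses its own with probability at most a polynomial times $4^{-n}$. On the other hand, (1) says that $\hat f$ selects all its training points with probability at least $2^{-n}$. It must therefore be unlikely to reject all $n$ fresh points. The next proposition makes this precise.

**Proposition 2.** *The empirical minimizer satisfies*

$$\mathbb E\Bigl[\bigl(2-Pe^{-\eta U_{\hat f}}\bigr)^n\Bigr]\le(4n+1)^{d+1}. \tag{3}$$

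#### 4.3.2 Convergence of DeDPO

For a suitable $\eta$, curvature makes the base of the power in (3) at least $1+c\|\hat f-\bar f\|_2^2$ with $c>0$. Markov's inequality then gives the statistical rate. Below, $\Gamma$ bounds the inverse weights, $\lambda$ is the smallest curvature of the loss over the range of the logits, and $K=(d+1)\log(en)+\log(2/\delta)$.

**Theorem 1 (Informal).** *Under the assumptions of [1], with probability at least $1-\delta$,*

$$\|\hat f-f^*\|_2^2\le\frac{128\,\Gamma^2}{\lambda^2}\frac Kn+\frac2{\lambda^2}\|\hat g-g^*\|_4^2\,\|\hat\gamma-\gamma^*\|_4^2 .$$

Theorem 2 in the appendix lists the assumptions in full.

**Corollary 1.** *Under the same assumptions:*

1. *If $\hat\gamma=\gamma^*$, then $\|\hat f-f^*\|_2^2\le128\,\Gamma K/(\lambda^2n)$ with probability at least $1-\delta$, however inaccurate $\hat g$ is.*
2. *If $\|\hat g-g^*\|_4\|\hat\gamma-\gamma^*\|_4\le b/\sqrt n$ with probability at least $1-\delta'$, then $\|\hat f-f^*\|_2^2\le(128\,\Gamma^2K+2b^2)/(\lambda^2n)$ with probability at least $1-\delta-\delta'$.*

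For a known constant labeling probability $p$, we may take $\Gamma=1/p$ in the first case. The bound is then governed by $pn$, the expected number of human labels.

## 5 Comparison with the Original Proof

| Step | Pham et al. [1] | This note |
|---|---|---|
| Use of the VC dimension | Covering numbers of a star hull | Sauer's lemma on $4n$ points |
| Localization | Entropy integral and critical radius | Not needed |
| Deviation bound | Localized concentration lemma of [4] | Counting splits, then Markov's inequality |
| Statistical constant | Contains an unspecified universal constant | $128\Gamma^2/\lambda^2$ |
| Nuisance constant | $2/\lambda^2$ | $2/\lambda^2$ |

Both proofs cover every sample size and confidence level. Both allow nonconvex and misspecified classes, and augmented targets outside $[0,1]$.

## 6 Conclusion

The convergence guarantee for DeDPO needs only Sauer's lemma, elementary probability, and calculus. A VC-subgraph class can produce only polynomially many guesses at a training set, and this limits how far its empirical minimizer can lie from the population optimum.

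---

# Supplementary Material

## A Theoretical Proofs

**Proof of Lemma 1.** This is the usual induction on $m$. If $m=0$ or $d=0$, the family has at most one member. Otherwise, delete a point $x$ from every member. At most $m^d$ distinct sets result. Those that arise twice, from members with and without $x$, shatter no $d$ points, since $x$ could be added to any set they shatter. There are thus at most $m^{d-1}$ of them, and $m^d+m^{d-1}\le(m+1)^d$. ∎

**Proof of Proposition 1.** By (2), $j\in A(f)$ if and only if

$$\ell(f(y_j),\hat w_j)\le\ell(\bar f(y_j),\hat w_j)-\eta^{-1}\log(2t_j).$$

Since $\ell(\cdot,\hat w_j)$ is convex, this says that $f(y_j)$ lies in an interval $I_j$ that does not depend on $f$.

Pick one representative $f$ for each distinct guess. There are finitely many representatives, so we can choose real numbers $\alpha_j\le\beta_j$ such that, for every representative,

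$$f(y_j)\in I_j\iff\alpha_j<f(y_j)\le\beta_j .$$

The guess of a representative is then determined by which of the at most $4n$ points $(y_j,\alpha_j)$, $(y_j,\beta_j)$ lie in its subgraph. By Lemma 1, there are at most $(4n+1)^d$ possibilities. ∎

**Proof of Proposition 2.** For each $n$-element set $S\subset\{1,\dots,2n\}$, let $\hat f_S$ be the estimator computed from $(o_j)_{j\in S}$, listed in increasing order of index. Let $E_S$ be the event $A(\hat f_S)=S$.

By Proposition 1, at most $(4n+1)^d$ of these events can occur together. They all have the same probability $q$, because the pairs $(o_j,t_j)$ are i.i.d. Hence $\binom{2n}{n}q\le(4n+1)^d$. Since $\binom{2n}{n}\ge4^n/(2n+1)$,

$$4^nq\le(4n+1)^{d+1}.$$

Now take $S=\{1,\dots,n\}$ and condition on $o_1,\dots,o_n$, which fixes $\hat f_S=\hat f$. The $2n$ decisions in (2) are then independent. The event $E_S$ requires the first $n$ indices to be selected and the other $n$ to be rejected, so

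$$q=\mathbb E\Bigl[\Bigl(\prod_{i=1}^n\tfrac12e^{-\eta U_{\hat f}(o_i)}\Bigr)\Bigl(1-\tfrac12Pe^{-\eta U_{\hat f}}\Bigr)^n\Bigr]\ \ge\ 4^{-n}\,\mathbb E\Bigl[\bigl(2-Pe^{-\eta U_{\hat f}}\bigr)^n\Bigr],$$

where the inequality is (1). The two displays give (3). ∎

### A.1 Finite-sample convergence of DeDPO

**Notation.** We omit the argument $y$ where no confusion can arise. When $r\perp z\mid y$, we have $\mathbb E[\hat w\mid y]=\hat g+(\hat\gamma/\gamma^*)(g^*-\hat g)$. This is the usual double robustness identity

$$\mathbb E[\hat w\mid y]-g^*=\frac{(\hat g-g^*)(\gamma^*-\hat\gamma)}{\gamma^*}. \tag{4}$$

**Assumption 1 (First-order optimality).** *For every $f\in\mathcal F$,*

$$P\bigl[(\sigma(\bar f)-\hat w)(f-\bar f)\bigr]\ge0,\qquad P\bigl[(\sigma(f^*)-g^*)(f-f^*)\bigr]\ge0 .$$

This is Assumption 1 of [1] with the directional derivatives written out. In the second inequality, the target built from the true nuisances has been replaced by its conditional mean, which is $g^*$ by (4).

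**Theorem 2 (Theorem 2 of [1], with an explicit constant).** *Let $o_1,\dots,o_n$ be i.i.d. with $r\perp z\mid y$, and let $(\hat g,\hat\gamma)$ be fixed or independent of them. Suppose that, almost surely,*

$$0\le\hat g\le1,\qquad1\le\hat\gamma\le\Gamma,\qquad1\le\gamma^*\le\Gamma .$$

*Let $\mathcal F$ be a fixed class of $[-M,M]$-valued functions with VC-subgraph dimension at most $d$. Suppose that the minimizers of Section 4.1 exist, are measurable, and satisfy Assumption 1. For $0<\delta<1$, set*

$$\lambda=\sigma(M)(1-\sigma(M)),\qquad K=(d+1)\log(en)+\log(2/\delta).$$

*Given $(\hat g,\hat\gamma)$, the following holds with probability at least $1-\delta$:*

$$\boxed{\ \|\hat f-f^*\|_2^2\le\frac{128\,\Gamma^2}{\lambda^2}\frac Kn+\frac2{\lambda^2}\|\hat g-g^*\|_4^2\,\|\hat\gamma-\gamma^*\|_4^2 .\ }$$

**Proof.** Condition on $(\hat g,\hat\gamma)$, which leaves the sample i.i.d., and discard the null set on which the assumed bounds fail. Note that $\sigma'\ge\lambda$ on $[-M,M]$ and that $\lambda M\le M/(1+e^M)\le1$.

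**Population error.** Let $h=\bar f-f^*$. We use, in order, the bound $\sigma'\ge\lambda$, the two parts of Assumption 1, and (4) together with Hölder's inequality and $\gamma^*\ge1$:

$$\lambda\|h\|_2^2\le P\bigl[(\sigma(\bar f)-\sigma(f^*))h\bigr]\le P\bigl[(\hat w-g^*)h\bigr]\le\|\hat g-g^*\|_4\|\hat\gamma-\gamma^*\|_4\|h\|_2 .$$

Therefore

$$\|\bar f-f^*\|_2\le\lambda^{-1}\|\hat g-g^*\|_4\|\hat\gamma-\gamma^*\|_4 . \tag{5}$$

**Empirical error.** The target $\hat w$ lies in $[0,1]$ when $r=0$ and in $[1-\hat\gamma,\hat\gamma]$ when $r=1$. Since $\partial_a\ell(a,\hat w)=\sigma(a)-\hat w$, it follows that

$$|U_f|\le(1-r+r\hat\gamma)\,|f-\bar f|\le\Gamma|f-\bar f| . \tag{6}$$

Taylor's theorem gives $U_f\ge(\sigma(\bar f)-\hat w)(f-\bar f)+\frac\lambda2(f-\bar f)^2$. Put $V=\Gamma^2$. Then Assumption 1 and (6) yield

$$PU_f\ge\tfrac\lambda2\|f-\bar f\|_2^2,\qquad PU_f^2\le V\|f-\bar f\|_2^2 . \tag{7}$$

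Take $\eta=\lambda/(4V)$. Since $V\ge\Gamma$, we have $|\eta U_f|\le2M\Gamma\eta\le\frac12$, as Section 4.2 requires. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le\frac12$, combined with (7), gives

$$Pe^{-\eta U_f}\le1-\eta PU_f+\eta^2PU_f^2\le1-\frac{\lambda^2}{16V}\|f-\bar f\|_2^2\qquad\text{for all }f\in\mathcal F. \tag{8}$$

Let $X=\lambda^2\|\hat f-\bar f\|_2^2/(16V)$. The left side of (8) is positive, so $0\le X\le1$. By (8) and Proposition 2,

$$\mathbb E\bigl[(1+X)^n\bigr]\le(4n+1)^{d+1}.$$

Markov's inequality now shows that, with probability at least $1-\delta$,

$$\frac{nX}2\le n\log(1+X)\le(d+1)\log(4n+1)+\log\frac1\delta\le2K,$$

where the last step uses $4n+1\le(en)^2$. On this event,

$$\|\hat f-\bar f\|_2^2\le\frac{64V}{\lambda^2}\frac Kn . \tag{9}$$

**Combining the two errors.** Substitute (5) and (9) into $\|\hat f-f^*\|_2^2\le2\|\hat f-\bar f\|_2^2+2\|\bar f-f^*\|_2^2$. ∎

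**Proof of Corollary 1.** Suppose $\hat\gamma=\gamma^*$. Then $\bar f=f^*$ almost surely by (5), and

$$\mathbb E\bigl[(1-r+r\gamma^*)^2\mid y\bigr]\le1+\gamma^*\le2\Gamma .$$

By (6), the bounds (7) therefore hold with $V=2\Gamma$. The derivation of (9) required of $V$ only that it satisfy (7) and $V\ge\Gamma$, so (9) gives the first claim. The second follows from Theorem 2 and a union bound. ∎

## B Limitations

The argument uses finite VC-subgraph dimension directly. Unlike localization, it does not apply as written to classes described only by metric entropy. As in [1], the result concerns the empirical minimizer and not the iterates of a training algorithm. It also requires nuisance estimates that are independent of the sample, and its constant grows exponentially with $M$ through $1/\lambda$. We make no claim that the factor $\log n$ or the constant $128$ is optimal.
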